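# Auto-tuning Multiuser Schedulers over Arbitrary Convex Capacity Regions: Minimax Regret from One Bit per Slot

Claude

*Autonomous unpublished manuscript*

***Abstract*—We study a scheduler that serves $n$ users and receives one ACK/NACK bit per slot. The capacity region is a hidden, convex, down-closed set that may change adversarially in every slot. The bit is wrong with probability at most $\rho\le 1/4$, and the two error probabilities do not depend on the scheduled rates. The scheduler competes with $N$ policies that map channel-states to rate vectors. We give an algorithm, running in time polynomial in $n$ and $N$, whose expected regret over $T$ slots against any policy with $B$ expected outages is**

$$\tilde O\Big(n\sqrt{T\log N}+(n^2\rho\log N)^{1/3}\,T^{2/3}+nB\Big).$$

**When $N$ exceeds a fixed polynomial in $n$ and $T$, we prove lower bounds that match this, capped at $T$, up to factors polylogarithmic in $nT$. They hold for all $n\ge2$ when $B=0$, and for $n\gtrsim\log^2T$ when $B\le T/n^2$. Thus a scheduler can be tuned without clustering or modeling its capacity regions. Against outage-free policies, the worst-case exponent of $T$ is $1/2$ with exact feedback and $2/3$ at every fixed noise level in $(0,1/4]$.**

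***Index Terms*—Online Learning, Bandit Algorithms, Multiuser Scheduling, Capacity Region, ACK/NACK Feedback, Minimax Regret**

## I. Introduction

A multiuser scheduler must turn a reported channel-state into a choice of users and rates. Tariq et al. [1] proposed learning this map from ACK/NACK feedback. Their starting point was that nearby channel-states tend to share an *optimal decision*. Their analysis needs much more: the states are i.i.d. and fall into $K$ clusters, and all states in a cluster have the *same capacity region*. With well-separated regions and a fixed list of rate directions, they obtain regret $O(T^{2/3}\log T)$.

The gap between these two premises matters. Channel reports are quantized and interference is not observed, so even identical reports can come with different regions. A simple map from reports to good decisions may exist when no simple model of the regions does.

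We ask whether a good map is enough. The difficulty is that a NACK does not say which user's rate was too high, and the region that produced it may never recur. One cannot search along the boundary of a region that can be queried only once.

**Main Contributions:** We show that a good map is enough, and we determine what learning it costs. Throughout, regions are convex and down-closed, and feedback errors are rate-independent.

(i) We give an algorithm with the regret bound in the abstract (Theorem 1). States, user weights and regions can be chosen by an adaptive adversary. The scheduler is not confined to preset directions, and no policy has to be optimal. For i.i.d. states, the bound extends to cluster-based policies built from a VC class (Corollary 1).

(ii) For $n\ge2$ and $N\ge 8n^2T$, the first two terms are necessary up to logarithms (Theorem 2). This holds even when one policy is feasible and optimal in every slot. The hard instance hides one compatible pair of users.

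(iii) For $n\gtrsim\log^2T$, $B\le T/n^2$ and polynomially large $N$, the term $nB$ is also necessary up to logarithms (Theorem 3). A few outages can erase essentially all evidence of a good policy. The same theorem rules out regret $\mathrm{poly}(n,\log N)\,T^{1-a}$, for any fixed $a>0$, against policies with unrestricted outages.

## II. Related Work

The closest work is [1]. Our regions are far more general than theirs, but our noise model is narrower, since their error probability may depend on the rate. Neither model contains the other.

EXP4 [2] competes with $N$ policies over finitely many actions. On a grid of rate vectors it gives regret of order $T^{(n+1)/(n+2)}$. With one user, our reward is that of posted pricing [3]. Contextual pricing [4] assumes a model of the threshold. The cost of feedback that is informative only when one takes a risk appears in apple tasting [5].

A *fixed* convex body can be optimized with $\tilde O(n^2)$ membership queries [6]. Online learning under a fixed unknown constraint from a known class is studied in [7]. For adversarially changing constraints, [8] obtains $\tilde O(\sqrt T)$ regret and violation when each constraint function is revealed, and [9] treats noisy constraint values and gradients. We observe only one membership bit from each set.

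Our algorithm borrows from bandit convex optimization, namely kernel-based exponential weights [10] and Gaussian quadratic surrogates [11]. Bakhtiari et al. [12] recently obtained $\tilde O(n^{3/2}\sqrt T)$ regret for that problem. They also combine a reweighted convexity inequality with Gaussian integration by parts, and we claim no novelty for that device (Lemma 2). These results concern convex losses, whereas our loss jumps at the boundary of the region.

Smoothing a logarithm comes from Lee and Valiant [13]. Lemma 1 is a regularized form of the outlier removal of Dunagan and Vempala [14]. The block structure in Theorem 2 follows [15]. Theorem 3 is related to the lower bound for approximately convex optimization in [16]. There the perturbation that hides the optimum may be any small function, while here it must come from convex capacity regions.

## III. System Model and Definitions

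There are $n$ users and $T\ge2$ slots. In slot $t$ the environment chooses a channel-state $q_t$, weights $w_t\in[0,1]^n$ and a region $\mathcal C_t$. These choices may depend on the entire past, so the weights may, for example, be scaled queue lengths. The scheduler sees $(q_t,w_t)$, sends a rate vector $r_t\in\mathbb R^n_+$ and observes a bit $Y_t$. It earns the weighted goodput $\langle w_t,r_t\rangle\mathbb 1\{r_t\in\mathcal C_t\}$.

**Assumption 1** (Capacity Regions). *Each $\mathcal C_t\subseteq[0,1]^n$ is nonempty, closed and convex. It is down-closed: if $0\le r'\le r$ and $r\in\mathcal C_t$, then $r'\in\mathcal C_t$. Also $\langle w_t,r\rangle\le1$ on $\mathcal C_t$.*

**Noise Model:** Together with $\mathcal C_t$, the environment chooses hidden error probabilities $\alpha_t,\alpha'_t$.

**Assumption 2** (Noise Rate). *Given everything up to and including $r_t$, the probability that $Y_t=0$ is $\alpha_t$ if $r_t\in\mathcal C_t$, and $1-\alpha_t'$ otherwise. Both $\alpha_t$ and $\alpha'_t$ are at most a known $\rho\le1/4$.*

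**Class of Policies:** The scheduler is given a set $\Pi$ of $N\ge2$ policies. Policy $\pi$ proposes $x_t(\pi)=\pi(q_t,w_t)\in[0,1]^n$, whose nominal value is $y_t(\pi)=\langle w_t,x_t(\pi)\rangle\le1$. Its number of *outages* is
$$O_T(\pi)=\sum_{t\le T}\mathbb 1\{x_t(\pi)\notin\mathcal C_t\}.$$

**Definition of Regret:** For $\pi\in\Pi$,
$$R_T(\pi)=\mathbb E\sum_{t\le T}\Big(y_t(\pi)\mathbb 1\{x_t(\pi)\in\mathcal C_t\}-\langle w_t,r_t\rangle\mathbb 1\{r_t\in\mathcal C_t\}\Big).$$

We write $|\cdot|$ for the Euclidean norm. The symbols $\tilde O$ and $\tilde\Theta$ hide fixed powers of $\log(nT)$.

## IV. Algorithm

The algorithm keeps exponential weights over policies. It credits each policy with its nominal value and charges it a signed *penalty* computed from the feedback bit. Up to a common offset and negligible errors, the penalties have two properties:

- A policy whose proposal is feasible is not charged in expectation, whatever the region.
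- The weighted average penalty is at least half the scheduler's failure probability when it exploits.

Failures therefore move weight toward feasible policies, although the scheduler never identifies them.

Set
$$\delta=\frac1{16nT},\quad \Lambda=\ln\frac1\delta,\quad \sigma=\frac1{36\Lambda\sqrt n},\quad \Gamma=\frac{6\Lambda}{\sigma^2},\quad J=\lceil\log_2T\rceil+1,\quad v=4J\Gamma^2,$$
$$\gamma=\max\Big\{\Big(\frac{v\ln N}T\Big)^{1/2},\Big(\frac{v\rho\ln N}T\Big)^{1/3}\Big\},\qquad \eta=\frac{\ln N}{8\gamma T}.$$
Thus $\Gamma=O(n\Lambda^3)$ and $v=O(n^2\Lambda^7)$. We assume $\gamma<1$, since otherwise every scheduler satisfies Theorem 1.

### A. Layering

The policies are first divided into layers that contain no outlying proposals.

**Lemma 1.** *Let $\mu$ be a positive probability vector on $\Pi$, and let $x(\pi)\in[0,1]^n$. In polynomial time one can partition $\Pi$ into possibly empty layers $\Pi_0,\dots,\Pi_{J-1}$ with $\mu(\Pi_0)\le1/T$ and the following property. For a nonempty layer with $j\ge1$, let $\bar x$ and $\Sigma$ be the mean and covariance of $x(\pi)$ under $\mu(\cdot\mid\Pi_j)$, and let $A=(\Sigma+\delta^2I)^{1/2}$. Then*
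$$|A^{-1}(x(\pi)-\bar x)|^2\le4n\Lambda\qquad\text{for all }\pi\in\Pi_j.$$

### B. Explore

To sample from a layer with $j\ge1$, draw three independent variables: $G\sim\mathcal N(0,I_n)$, $\xi$ uniform on $\{-\delta,\delta\}^n$, and a back-off $s\in[\delta,\delta^{-2}]$ with $\ln s$ uniform. Put
$$z=\bar x+\sigma AG,\qquad u_\pi=A^{-1}(x(\pi)+\xi-\bar x),\qquad r(z,s)=\Big(\frac z{1+s}-\delta\mathbf 1\Big)_+ .$$
Define $\omega(u,G)=1+\sigma\langle u,G\rangle$ and the score
$$S(u,G)=\omega(u,G)\Big(\frac{\langle u,G\rangle}\sigma+n-|G|^2\Big)-|u|^2+\sigma\langle u,G\rangle .$$
Let $\bar S$ be $S$ clipped to $[-\sigma^{-2},\sigma^{-2}]$.

**Lemma 2.** *(a) If $u$ has mean zero and identity covariance, then $\mathbb E_uS(u,G)=0$ for every $G$.*

*(b) For fixed $u$ and bounded Lipschitz $f:\mathbb R^n\to\mathbb R$,*
$$\mathbb E[f(\sigma G)S(u,G)]=\mathbb E\big[\omega(u,G)\langle\nabla f(\sigma G),u-\sigma G\rangle\big].$$

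Part (b) says that the score measures a derivative in the direction of the policy's proposal. The random back-off makes the failure probability proportional to the *logarithm* of the amount by which $z$ overshoots the region. Moving toward a feasible proposal decreases this logarithm at unit rate or faster, whether the overshoot is large or tiny. This is how a derivative can control a discontinuous loss.

---

**Algorithm 1** Layered exponential weights. In each slot $t$:

1. Set $\mu_t(\pi)\propto\exp\big(-\eta\sum_{i<t}(\hat p_i(\pi)-y_i(\pi)/8)\big)$. Form the layers for $\mu_t$ and $x_t$. *(Layering)*
2. With probability $1-\gamma$, draw $j$ with probability $\mu_t(\Pi_j)$. If $j=0$, send $0$. Otherwise sample from layer $j$ and send $r(z,\delta)$. Set $\hat p_t\equiv0$. *(Exploit)*
3. With the remaining probability $\gamma$, draw $j$ uniformly from $\{0,\dots,J-1\}$. *(Explore)*
   - If $j=0$ or $\Pi_j$ is empty, send $0$ and set $k_\pi=1/2$.
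   - Otherwise sample from layer $j$ and toss a fair coin. On heads, send $r(z,\delta)$ and set $k_\pi=1$. On tails, send $r(z,s)$ and set $k_\pi=6\Lambda\bar S(u_\pi,G)$.
   - Set $\hat p_t(\pi)=\frac{2J}\gamma(1-Y_t)k_\pi$ for $\pi\in\Pi_j$, and $\hat p_t(\pi)=0$ for all other $\pi$.

---

Let $\mathbb E_t$ condition on the past and on the environment's choices for slot $t$. Let $p_j$ be the conditional probability that $r(z,\delta)\notin\mathcal C_t$ when sampling from layer $j$, with $p_j=0$ if $j=0$ or the layer is empty. Put $\bar p_t=\sum_j\mu_t(\Pi_j)p_j$.

**Lemma 3.** *In every slot, $|\hat p_t(\pi)|\le v/\gamma$ for all $\pi$, and:*

*(a)* $\mathbb E_t\langle\mu_t,\hat p_t\rangle\ge\alpha_t+\bar p_t/2-2\delta$;

*(b)* $\mathbb E_t\hat p_t(\pi)\le\alpha_t+4\delta+2\Gamma\,\mathbb 1\{x_t(\pi)\notin\mathcal C_t\}$ *for all $\pi$*;

*(c)* $\mathbb E_t\langle\mu_t,\hat p_t^{\,2}\rangle\le v(\rho+\bar p_t)/\gamma$.

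Part (c) explains the two exponents of $T$. Without noise, the penalties fluctuate only when the scheduler fails, and the progress in (a) pays for the fluctuation. False NACKs add fluctuation without adding progress.

### C. Exploitation

**Lemma 4.** *The conditional expected reward in slot $t$ is at least $\langle\mu_t,y_t\rangle-2\bar p_t-\gamma-2/T$.*

## V. Regret Bound

**Theorem 1.** *Under Assumptions 1 and 2, Algorithm 1 satisfies, for every $\pi\in\Pi$,*
$$R_T(\pi)\le73\Big(\sqrt{vT\ln N}+(v\rho\ln N)^{1/3}T^{2/3}\Big)+16\,\Gamma\,\mathbb E\,O_T(\pi),$$
*where $v=\tilde O(n^2)$ and $\Gamma=\tilde O(n)$.*

The algorithm does not need to know the number of outages.

To return to clustering, let $\hat\Pi$ be a class of binary classifiers of channel-states with VC dimension $V\ge1$, and let $K\ge2$. A *$K$-cluster policy* applies $\lceil\log_2K\rceil$ members of $\hat\Pi$ to the state. To each resulting bit pattern it assigns a rate vector with sum at most one. Under Assumption 5 of [1], the true clustering can be encoded in this way.

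**Corollary 1.** *Suppose also that each $q_t$ is drawn from a fixed distribution, independently of the past. There is a scheduler whose regret against every $K$-cluster policy $\pi$ is*
$$\tilde O\Big(n\sqrt{(V+nK)T}+\big(n^2\rho(V+nK)\big)^{1/3}T^{2/3}+n\,\mathbb E\,O_T(\pi)\Big).$$

**Discussion:** In Corollary 1 only the *decisions* are clustered. Regions may vary arbitrarily within a cluster, clusters may be rare, and no separation is required.

With exact feedback and an outage-free comparator, Theorem 1 has the order of the EXP4 bound for $n^2$ actions. In this sense, choosing an arbitrary set of users together with continuous rates costs no more than choosing one pair of users from a list.

## VI. Lower Bounds

Both lower bounds use the sum-rate objective, and regions drawn independently of the scheduler's actions. Below, $c$ and $C$ are positive absolute constants.

### A. The cost of learning and of noise

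**Theorem 2.** *Let $n\ge2$, $\rho\in[0,1/4]$, $N\ge8n^2T$ and $K=\lfloor\ln N/\ln(8n^2T)\rfloor$. There is a class of at most $N$ policies with the following property. For every scheduler there are an environment satisfying Assumptions 1 and 2, and a policy $\pi$ in the class that is feasible and optimal in every slot, such that*
$$R_T(\pi)\ge c\min\big\{T,\ n\sqrt{KT}+(n^2\rho K)^{1/3}T^{2/3}\big\}.$$

### B. The cost of outages

**Theorem 3.** *Let $n\ge C\ln^2T$, $N\ge CnT^5$ and $B\ge0$. There is a class of at most $N$ constant policies with the following property. For every scheduler there are a noiseless environment with i.i.d. regions satisfying Assumption 1, and a policy $\pi$ in the class with $\mathbb E\,O_T(\pi)\le B$, such that*
$$R_T(\pi)\ge c\min\Big\{\frac{nB}{\ln^2T},\ \frac Tn\Big\}-1.$$

Taking $B=T$ and $T=\lfloor e^{\sqrt{n/C}}\rfloor$ gives regret $\Omega(T/n)$ with $\ln N=O(\sqrt n)$. This proves the impossibility claimed in contribution (iii).

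### C. Summary of Results and Discussion

Let $R^*$ be the minimax regret against policies with at most $B$ expected outages, for the worst class of at most $N$ policies. Theorems 1–3 combine as follows. The additive constant in Theorem 3 is absorbed because Theorem 2 gives $R^*\ge c$.

**Corollary 2.** *Let $n\ge2$ and $N\ge Cn^2T^5$. Suppose that either $B=0$, or $n\ge C\ln^2T$ and $B\le T/n^2$. Then*
$$R^*=\tilde\Theta\Big(\min\big\{T,\ n\sqrt{T\ln N}+(n^2\rho\ln N)^{1/3}T^{2/3}+nB\big\}\Big).$$

Tariq et al. ask whether their $T^{2/3}$ rate can be reduced to $\sqrt T$. When only the optimal decisions are clustered, the answer is yes with exact feedback, and no for $n\ge2$ at any fixed positive noise level. Our lower bound does not apply to their model, in which the region is constant on each cluster.

Three questions remain open here: rate-dependent noise, the exact cost of outages outside the range of Corollary 2, and an implementation that avoids enumerating $\Pi$. We have not optimized the logarithmic factors.

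# Supplementary Material

## Appendix A: Layering Phase

*Proof of Lemma 1.* It suffices to extract one layer containing at least half of the remaining mass, and to repeat this $J-1$ times. Normalize the remaining mass to one.

For a subset $U$ with conditional mean $\bar x_U$, put $d_\pi=x(\pi)-\bar x_U$ and
$$M_U=\delta^2I+\sum_{\pi\in U}\mu(\pi)d_\pi d_\pi^\top .$$
Start with all remaining policies. While some $\pi\in U$ has $d_\pi^\top M_U^{-1}d_\pi>4n\Lambda$, delete it and recompute.

Recentering can only decrease a second-moment matrix, so $M_{U\setminus\pi}\preceq M_U-\mu(\pi)d_\pi d_\pi^\top$. Hence
$$\det M_{U\setminus\pi}\le\big(1-\mu(\pi)d_\pi^\top M_U^{-1}d_\pi\big)\det M_U\le e^{-4n\Lambda\mu(\pi)}\det M_U .$$
The determinant starts at most $(\delta^2+1/4)^n\le1$ and never falls below $\delta^{2n}=e^{-2n\Lambda}$. The deleted mass is therefore at most $1/2$.

At termination, $M_U=\delta^2I+\mu(U)\Sigma\preceq A^2$. Thus $|A^{-1}d_\pi|^2\le4n\Lambda$ for all $\pi\in U$. ∎

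## Appendix B: Explore Phase

*Proof of Lemma 2.* The terms of $S$ that are not linear in $u$ sum to $\langle u,G\rangle^2+n-|G|^2-|u|^2$. Their mean over $u$ is zero, which proves (a).

For (b), take the vector field $H(G)=\omega(u,G)(u/\sigma-G)$. Then
$$\operatorname{div}H=|u|^2-\sigma\langle u,G\rangle-n\omega,\qquad\text{so}\qquad S=\langle G,H\rangle-\operatorname{div}H.$$
Gaussian integration by parts gives $\mathbb E[f(\sigma G)S]=\mathbb E\langle\sigma\nabla f(\sigma G),H\rangle$, as required. ∎

*Proof of Lemma 3.* Fix the slot and omit its index. In Steps 1–3, fix a nonempty layer $j\ge1$.

**Step 1: The logarithmic overshoot.** Let $D=\{z\in\mathbb R^n:(z-\delta\mathbf 1)_+\in\mathcal C\}$. By Assumption 1, $D$ is closed and convex, and it contains $x+[-\delta,\delta]^n$ for every $x\in\mathcal C$, including $x=0$. Therefore
$$g(z)=\inf\{b>0:z/b\in D\}-1$$
is convex, is $\delta^{-1}$-Lipschitz for $\|\cdot\|_\infty$, and is at most $\|z\|_\infty/\delta$. Moreover, $r(z,s)\notin\mathcal C$ exactly when $g(z)>s$.

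Let $\Phi(z)=\ln(\tilde g(z)/\delta)$, where $\tilde g$ is $g$ clipped to $[\delta,\delta^{-2}]$. Then $0\le\Phi\le3\Lambda$, the function $\Phi$ is $\delta^{-2}$-Lipschitz for $\|\cdot\|_\infty$, and
$$\mathbb P_s\big(r(z,s)\notin\mathcal C\big)=\Phi(z)/(3\Lambda).\tag{1}$$

Fix $\pi\in\Pi_j$ and $\xi$. Put $x'=x(\pi)+\xi$ and $\Psi=\langle\nabla\Phi(z),z-x'\rangle$. The gradient exists almost surely because $z$ has a density.

If $x(\pi)\in\mathcal C$, then $g(x')\le0$, so $g(z+\lambda(x'-z))\le(1-\lambda)g(z)$ for $\lambda\in[0,1]$. Letting $\lambda\downarrow0$ gives
$$\Psi\ge\mathbb 1\{\delta<g(z)\le\delta^{-2}\}\qquad\text{if }x(\pi)\in\mathcal C.\tag{2}$$

**Step 2: Gaussian tails.** Let $R=3\sqrt{n\Lambda}$ and $\kappa=6\sqrt\Lambda$, so that $\sigma=1/(2R\kappa)$. Lemma 1 and $|A^{-1}\xi|\le\sqrt n$ give $|u_\pi|\le R$. Also $\|A\|\le\sqrt n$. The event
$$\mathcal E=\{|\langle u_\pi,G\rangle|\le R\kappa,\ \|G\|_\infty\le\kappa\}$$
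fails with probability at most $2(n+1)e^{-\kappa^2/2}\le\delta^{17}$. On $\mathcal E$:

- $1/2\le\omega\le3/2$.
- $|S|\le\frac32(2R^2\kappa^2+n\kappa^2)+R^2+\frac12\le4R^2\kappa^2=\sigma^{-2}$, so $\bar S=S$.
- $\|z\|_\infty\le1+\sqrt n\le1/\delta$, so $g(z)\le\delta^{-2}$.

Put $W=1+|G|$. We always have $|\omega|\le W$, $|\Psi|\le2W/\delta^2$ and $|S|\le W^3/\sigma^2$. Since $n\le1/(32\delta)$ and $\Lambda^3\le1.35/\delta$, it follows that
$$3\Lambda|S|+|\omega\Psi|\le170\,W^3/\delta^2.$$
Because $(\mathbb EW^6)^{1/2}\le27n^{3/2}$, the right side has $L^2$ norm at most $\delta^{-5}$. By Cauchy–Schwarz,
$$\mathbb E\big[(3\Lambda|S|+|\omega\Psi|)\mathbb 1_{\mathcal E^c}\big]\le\delta.\tag{3}$$

**Step 3: The mean score.** Let $m_\pi=\mathbb E[\Phi(z)\bar S(u_\pi,G)]$, now averaging over $\xi$ as well.

When $\pi\sim\mu(\cdot\mid\Pi_j)$, the vector $u_\pi$ has mean zero and identity covariance. Apply Lemma 2(a), and also Lemma 2(b) with constant $f$. Using (3) to account for clipping, we get
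$$\Big|\sum_{\pi\in\Pi_j}\mu(\pi\mid\Pi_j)\,m_\pi\Big|\le\delta,\qquad 3\Lambda\,|\mathbb E\bar S(u_\pi,G)|\le\delta.\tag{4}$$

Lemma 2(b) with $f(\cdot)=\Phi(\bar x+A\,\cdot)$ gives $\mathbb E[\Phi S]=-\mathbb E[\omega\Psi]$. If $x(\pi)\in\mathcal C$, then (2), (3) and $p_j=\mathbb P(g(z)>\delta)$ yield
$$m_\pi\le-\mathbb E[\omega\Psi\mathbb 1_{\mathcal E}]+\delta\le-p_j/2+2\delta.\tag{5}$$

**Step 4: The penalties.** The probability of a NACK at $r$ is $\alpha+\beta\mathbb 1\{r\notin\mathcal C\}$, where $\beta=1-\alpha-\alpha'\ge1/2$ and $\alpha+\beta\le1$.

For $\pi\in\Pi_0$ we have $\mathbb E_t\hat p(\pi)=\alpha$. For $\pi\in\Pi_j$ with $j\ge1$, (1) gives
$$\mathbb E_t\hat p(\pi)=\alpha+\beta p_j+6\alpha\Lambda\,\mathbb E\bar S(u_\pi,G)+2\beta m_\pi .$$
Averaging over $\mu$ and using (4) proves (a). For a feasible proposal, (4) and (5) prove (b). For an infeasible one, use (4) and $\beta p_j+2\beta m_\pi\le1+\Gamma\le2\Gamma$.

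Finally, $|k_\pi|\le\Gamma$, which gives the bound on $|\hat p|$. Since $s\ge\delta$, infeasibility of $r(z,s)$ implies infeasibility of $r(z,\delta)$. Hence for $\pi\in\Pi_j$,
$$\mathbb E_t\hat p(\pi)^2\le\frac\gamma J\Big(\frac{2J\Gamma}\gamma\Big)^2(\rho+p_j)=\frac v\gamma(\rho+p_j).$$
Averaging over $\mu$ proves (c). ∎

## Appendix C: Exploitation Phase

*Proof of Lemma 4.* Suppose layer $j\ge1$ is exploited. The variable $Z=\langle w,z\rangle$ is Gaussian, with mean $\langle w,\bar x\rangle\in[0,1]$ and variance at most $\sigma^2(1/4+n\delta^2)\le\sigma^2$. Thus $\mathbb E(Z-2)_+\le e^{-1/(2\sigma^2)}\le\delta$.

Since $\langle w,r(z,\delta)\rangle\ge Z/(1+\delta)-n\delta$, the reward is at least
$$\frac Z{1+\delta}-n\delta-2\cdot\mathbb 1\{r(z,\delta)\notin\mathcal C\}-(Z-2)_+ .$$
Its mean is at least $\langle w,\bar x\rangle-2p_j-(n+2)\delta$, and $(n+2)\delta\le1/T$.

Now average over the layers. Layer $0$ loses at most another $1/T$. Rewards lie in $[0,1]$, so exploration loses at most $\gamma$. ∎

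## Appendix D: Assembling the Regret Bound

*Proof of Theorem 1.* Let $L_t=\hat p_t-y_t/8$. The definition of $\gamma$ gives $\eta\le\gamma/(8v)$, so $\eta|L_t|\le1$. The standard exponential-weights inequality, which follows from $e^{-x}\le1-x+x^2$ for $|x|\le1$, states that
$$\sum_t\big(\langle\mu_t,L_t\rangle-L_t(\pi)\big)\le\frac{\ln N}\eta+\eta\sum_t\langle\mu_t,L_t^2\rangle .$$
By Lemma 3(c) and $L_t^2\le2\hat p_t^{\,2}+1/32$,
$$\eta\,\mathbb E_t\langle\mu_t,L_t^2\rangle\le\frac{\bar p_t}4+\frac{2\eta v\rho}\gamma+\frac\eta{32}.$$
Take expectations and apply Lemma 3(a) and (b). The terms $\alpha_t$ cancel. After multiplying by 8,
$$\mathbb E\sum_t\big(y_t(\pi)-\langle\mu_t,y_t\rangle+2\bar p_t\big)\le\frac{8\ln N}\eta+\frac{16\eta v\rho T}\gamma+\frac{\eta T}4+48\delta T+16\Gamma\,\mathbb E\,O_T(\pi).$$

The first four terms on the right are at most $64\gamma T$, $2\gamma T$, $\gamma T$ and $3$, respectively. The second of these uses $\gamma^3\ge v\rho\ln N/T$.

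By Lemma 4, $R_T(\pi)$ exceeds the left side by at most $\gamma T+2$. Since $\gamma T\ge1$, we conclude that $R_T(\pi)\le73\gamma T+16\Gamma\,\mathbb E\,O_T(\pi)$. ∎

*Proof of Corollary 1.* Let $m=\lceil\sqrt{nVT}\rceil$. The claim is trivial unless $m\le T/2$ and $K\le T$.

Idle for $m$ slots and keep one classifier for each labeling of the observed states. We use two standard VC facts [17]. There are at most $(m+1)^V$ labelings. Also, for any fixed classifier, its representative disagrees with it on a fresh state with expected probability $O(V\log(m+1)/m)$.

Form all cluster policies from these representatives, with rates on the grid of spacing $1/(nT)$. This class has $\ln N=\tilde O(V+nK)$.

Given $\pi$, replace its classifiers by their representatives and round its rates down. Rounding preserves feasibility and loses at most one unit of total reward. The replacement changes the bit pattern in $\tilde O(TV/m)=\tilde O(\sqrt{VT/n})$ slots in expectation. Each such slot adds at most one outage and one unit of lost reward.

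Apply Theorem 1 to the remaining slots, conditionally on the first $m$. Idling and replacement add $\tilde O(\sqrt{nVT})$ to the regret, which is within the stated bound. ∎

## Appendix E: Lower Bound for Learning and Noise

In this appendix and the next, $w_t=\mathbf 1$, $h=h(r)=\sum_ir_i$ and $\mathcal S=\{r\ge0:h(r)\le1\}$.

*Proof of Theorem 2.* **Step 1: Construction.** We may assume $K\le T$. Let
$$\mathcal A=\Big\{\zeta e_i+(1-\zeta)e_j:\ i<j,\ \ \zeta=\tfrac13+\tfrac m{48T},\ \ m=0,\dots,16T-1\Big\}.$$
Then $|\mathcal A|\le8n^2T$. The policies are all maps from $K$ channel-states to $\mathcal A$.

Each state is shown for one block of $\tau=\lfloor T/K\rfloor$ slots. Leftover slots have region $\mathcal S$ and contribute nonnegative regret. Both error probabilities equal $\rho$. Set
$$p=10^{-4}\min\big\{1,\ \max\{n/\sqrt\tau,\ (\rho n^2/\tau)^{1/3}\}\big\}.$$

For each block, independently draw $X=\zeta e_i+(1-\zeta)e_j$ uniformly from $\mathcal A$. In each slot of the block, the region is $\mathcal S$ with probability $1-p$. Otherwise it is
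$$\mathcal C_{X,\theta}=\operatorname{conv}(\theta\mathcal S\cup[0,X]).$$
Here $\theta\in[2/3,5/6]$ is drawn afresh, with distribution function $F(\theta)=36(\theta-2/3)^2$ on that interval. These regions satisfy Assumption 1, and $X$ is always feasible and optimal.

Condition on earlier blocks and on the scheduler's random seed. It suffices to show that the block's regret, averaged over $X$, is at least $p\tau/16$. Summing over blocks then gives the theorem.

**Step 2: Geometry.** For $r\in\mathcal S$ put $\Delta=1-h(r)$. For $r\notin\mathcal S$ put $\Delta=1$. Such a vector earns nothing and reveals nothing.

Suppose $r\in\mathcal C_{X,\theta}$. Write $r=(1-\lambda)b+\lambda y$ with $b\in\theta\mathcal S$ and $0\le y\le X$. Each of $\lambda y_i,\lambda y_j$ is at most $\lambda\theta$, and at most the corresponding coordinate of $r$. Hence
$$h\le\theta+\min(r_i,r_j).\tag{6}$$
Also, since $1-\theta\ge1/6$,
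$$\Delta\ge(1-\lambda)(1-\theta)+\lambda(1-h(y))\ge\frac{1-\lambda h(y)}6=\frac{\|X-\lambda y\|_1}6 .$$
So $r_i\ge\zeta-6\Delta$ and $r_j\ge1-\zeta-6\Delta$. Together with $r_i+r_j\le1$, this gives
$$|\zeta-r_i|\le6\Delta.\tag{7}$$
For fixed $r,i,j$, at most a fraction $36\Delta+1/(16T)$ of the values of $\zeta$ satisfy (7).

**Step 3: Information in one slot.** Let $\mathbb P_X$ be the law of the block. Let $\mathbb P_0$ be its law when $\mathcal C_{X,\theta}$ is replaced by $\theta\mathcal S$.

For $r\in\mathcal S$, put $f_0=F(h)$ and $f_X=\mathbb P_\theta(r\notin\mathcal C_{X,\theta})$. These are equal unless (7) holds. Since $\sqrt F$ is 6-Lipschitz on $\mathbb R$, (6) gives
$$0\le f_0-f_X\le12\sqrt{f_0}\,\min(r_i,r_j).$$
The NACK probabilities are $a_0=\rho+(1-2\rho)pf_0$ and $a_X=\rho+(1-2\rho)pf_X$. We have $a_0\ge(\rho+p)f_0/2$ and $1-a_0\ge1/2$. With the convention $0/0=0$,
$$\chi_X(r):=\frac{(a_X-a_0)^2}{a_0(1-a_0)}\le\frac{576\,p^2}{\rho+p}\,r_ir_j\,\mathbb 1\{|\zeta-r_i|\le6\Delta\}.$$
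Set $\chi_X=0$ outside $\mathcal S$. On $\mathcal S$, the average of $r_ir_j$ over pairs is at most $2/n^2$.

Let $Z_X$ be the sum of $\chi_X(r_t)$ over those slots $t$ of the block for which $\sum_{t'\le t}\Delta_{t'}\le p\tau/4$. On every trajectory,
$$\operatorname{avg}_XZ_X\le\frac{1152\,p^2(9p\tau+1)}{(\rho+p)n^2}\le\frac1{20}.\tag{8}$$
The last step uses $p^3\tau/((\rho+p)n^2)\le10^{-8}$ and $p/n^2\le10^{-4}/4$.

**Step 4: Low regret requires finding $X$.** Say that a slot *hits* $X$ if $\Delta\le1/576$ and (7) holds. One slot hits at most $1/8$ of $\mathcal A$.

Under $\mathbb P_X$, the conditional expected regret of a slot is $\Delta+hpf_X$ if $r\in\mathcal S$, and $1$ otherwise. It is always at least $\Delta$. It is at least $p/2$ if the slot does not hit $X$, because then either $\Delta>1/576$, or $f_X=1$ and $h\ge1/2$.

Define
$$\mathcal G_X=\Big\{\sum_t\Delta_t\le p\tau/4,\text{ and at least }\tau/2\text{ slots hit }X\Big\}.$$
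Outside $\mathcal G_X$, the conditional regrets sum to at least $p\tau/4$. By Markov's inequality, $\operatorname{avg}_X\mathbb P_0(\mathcal G_X)\le1/4$.

**Step 5: Change of measure.** Define $\tilde{\mathbb P}_X$ as follows. It uses the feedback law of $\mathbb P_X$ as long as the running sums, including the current slot, satisfy $\sum\Delta\le p\tau/4$ and $\sum\chi_X\le1/4$. Afterwards it uses the feedback law of $\mathbb P_0$.

The event $\mathcal G_X\cup\{Z_X>1/4\}$ is decided by the time of this switch. It therefore has the same probability under $\mathbb P_X$ and $\tilde{\mathbb P}_X$.

Let $\mathcal L_t$ be the likelihood ratio of $\tilde{\mathbb P}_X$ to $\mathbb P_0$ after $t$ slots. Under $\mathbb P_0$, a slot before the switch multiplies $\mathcal L^2$ by $1+\chi_X(r_t)$ in conditional expectation. So $\mathcal L_t^2\exp(-\sum\chi_X)$, with the sum taken over those slots, is a supermartingale. Thus $\mathbb E_0\mathcal L_\tau^2\le e^{1/4}$, and the total variation distance between $\tilde{\mathbb P}_X$ and $\mathbb P_0$ is at most $\frac12\sqrt{e^{1/4}-1}<0.27$.

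Using (8) and Markov's inequality,
$$\operatorname{avg}_X\mathbb P_X(\mathcal G_X)\le\tfrac14+\tfrac4{20}+0.27<\tfrac34 .$$
The average regret of the block is therefore at least $p\tau/16$. ∎

## Appendix F: Lower Bound for Outages

*Proof of Theorem 3.* Assume $n$ is even. For odd $n$, give the last user zero rate in every region. Set
$$k=\log_2(4T^2),\qquad\kappa^2=4\ln(8T^2),\qquad t_0^2=\frac{2(\kappa^2+1)}n,\qquad\varepsilon=2kt_0^2 .$$
Then $\varepsilon=\Theta(\ln^2T/n)$, and $\varepsilon\le1/8$ if $C$ is large enough.

**Step 1: Policies.** Consider sign vectors $x\in\{\pm1\}^n$ with $x_{2i}=-x_{2i-1}$. The policy indexed by $x$ always proposes $X=(\mathbf 1+x)/n$, which has sum rate one.

Let $P$ be the orthogonal projection onto $\mathbf 1^\perp$. Call $r$ *typical* for $x$ if $|\langle r,x\rangle|\le\kappa|Pr|$. Since $\sum_i(r_{2i-1}-r_{2i})^2\le2|Pr|^2$, Hoeffding's inequality shows that a fixed $r$ is atypical for a uniform $x$ with probability at most $2e^{-\kappa^2/4}=1/(4T^2)$.

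By VC uniform convergence [17], there is a multiset of $O(nT^4\log T)$ such sign vectors on which every halfspace has frequency within $1/(8T^2)$ of its probability. This multiset defines the policy class, and we draw $x$ uniformly from it. Every fixed $r$ is then atypical with probability at most $1/(2T^2)$.

**Step 2: Splitting a norm.** Define the Euclidean norm $\|r\|_*^2=|Pr|^2+h(r)^2/n^2$, which does not depend on $x$. In this geometry, let $a(r)$ be the distance from $r$ to the line $\mathbb RX$, and let $b(r)$ be the length of the projection of $r$ onto that line.

Both are seminorms, with $a^2+b^2=\|r\|_*^2$ and $a(X)=0$. Since $\|X\|_*\ge n^{-1/2}$,
$$a(r)\le\|r\|_1,\qquad b(r)\le\frac{|\langle r,x\rangle|+|h|/n}{\sqrt n}\le\frac{2\|r\|_1}{\sqrt n}.$$
For typical $r$, Cauchy–Schwarz gives $b^2\le\frac{\kappa^2+1}n\|r\|_*^2$, and hence $b\le t_0a$.

On $[0,t_0]$ put
$$u(t)=(1+\varepsilon)(1+t^2)^{k/2}-1,\qquad\psi=u^{1/k}.$$
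Then $\varepsilon\le u\le(1+\varepsilon)e^{\varepsilon/4}-1\le2\varepsilon$, and
$$u'=\frac{(1+u)kt}{1+t^2},\qquad u''\ge\frac{(1+u)k}{1+t^2},\qquad\frac u{1+u}\ge\frac\varepsilon2\ge kt^2 .$$
These relations give $uu''\ge(u')^2$. So $\psi$ is log-convex, and therefore convex. They also give $0\le t\psi'\le\psi/k$. Consequently every tangent line of $\psi$ has intercept in $[0,1]$ and slope in $[0,1/(kt_0)]$.

It follows that
$$\nu(r)=\max_{0\le t\le t_0}\Big\{\big(\psi(t)-t\psi'(t)\big)a(r)+\psi'(t)\,b(r)\Big\}$$
is a seminorm with $\nu(r)\le2\|r\|_1$. For typical $r\ne0$, convexity of $\psi$ gives $\nu=a\,\psi(b/a)$. Hence for all typical $r$,
$$a(r)^k+\nu(r)^k=(1+\varepsilon)\|r\|_*^k,\qquad\nu(r)^k\le2\varepsilon\,a(r)^k.\tag{9}$$

**Step 3: Regions.** Let $p=\min\{1/(4n),\,B/(2\varepsilon T)\}$. Each slot is independently *degraded* with probability $p$. Otherwise its region is $\mathcal S$.

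In a degraded slot, draw independent standard exponentials $E_1,E_2$ and put $\theta_i=E_i^{-1/k}/4$. If $\min(E_1,E_2)<2^{-k}$, use the region $\mathcal S$. This has probability at most $1/(2T^2)$. Otherwise the region consists of the vectors $r\ge0$ that satisfy

- $h(r)+\theta_1a(r)\le1$, and
- $h(r)+\theta_2\nu(r)\le1$, a constraint imposed *only if* $E_2<2\varepsilon E_1$.

In this case $\theta_i\le1/2$, so the seminorms $\theta_1a$ and $\theta_2\nu$ are at most $\|\cdot\|_1$. Both constraint functions are thus convex and nondecreasing in each coordinate, and Assumption 1 holds.

The vector $X$ always satisfies the first constraint. The second is imposed with probability at most $2\varepsilon$ in a degraded slot. So the policy has at most $2\varepsilon pT\le B$ expected outages, and its expected reward is at least $T-pT/4$.

**Step 4: The feedback hides $x$.** For $h<1$, the two constraints read
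$$a^k\le E_1\big(4(1-h)\big)^k,\qquad\nu^k\le E_2\big(4(1-h)\big)^k .$$
Let $r$ be typical. By the inequality in (9), the first constraint implies the second whenever the second is omitted. By the identity in (9), the success probability of $r$ in a degraded slot is therefore within $1/(2T^2)$ of
$$\varphi(r)=\exp\Big(-(1+\varepsilon)\Big(\frac{\|r\|_*}{4(1-h)}\Big)^k\Big).$$
The same holds for typical $r$ with $h\ge1$, taking $\varphi(r)=0$, because $a(r)>0$. The function $\varphi$ does not depend on $x$.

Consider a reference environment in which $r\in\mathcal S$ succeeds with probability $1-p+p\varphi(r)$, and every other vector fails. If $0\le1-h\le1/(8n)$, then $\|r\|_*\ge1/(2n)\ge4(1-h)$, so $\varphi(r)\le1/e$. If $1-h>1/(8n)$, the reward is below $1-1/(8n)\le 1-p/2$. In all cases the expected reward per slot is at most $1-p/2$.

The scheduler's run in the reference environment is independent of $x$. It thus contains an atypical vector with probability at most $1/(2T)$. Couple it to the real run slot by slot. While the runs agree and the vector is typical, the outcomes differ with probability at most $1/(2T^2)$ per slot.

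The two runs therefore coincide with probability at least $1-1/T$. Averaged over $x$, the real expected reward is at most $T-pT/2+1$. Hence for some $x$,
$$R_T(\pi)\ge\frac{pT}4-1=\min\Big\{\frac T{16n},\ \frac B{8\varepsilon}\Big\}-1 .$$
Since $\varepsilon=\Theta(\ln^2T/n)$, the theorem follows. ∎
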